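# Minimax Regret for the Distribution-Free Perishable Inventory Problem with Parametric Ordering Rules and Arbitrary Shelf Life

Claude

*Autonomous unpublished manuscript*

**Abstract.** A newsvendor with unit price $p$ and unit cost $c$ faces arbitrary demands and competes with a family of time-dependent rules for the order quantity. The rules are $K$-Lipschitz in a parameter ranging over a $d$-dimensional hyperrectangle of diameter $R$, and one of them never orders. We determine the worst-case regret up to absolute constants for every hyperrectangle, every horizon $N$ and all $0<c<p$. The result covers the one-period model of Levina et al. and, more generally, a product that keeps for $m$ periods, is sold oldest first and has no holding cost. One deterministic strategy attains the optimal order at all horizons from sales data, and its regret is always $O(KR\sqrt{c(p-c)mdN})$.

**Keywords:** online learning; newsvendor problem; shelf life; minimax regret.

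## 1. Introduction

A seller of a perishable product has to order before demand is known. Each unit of unmet demand forfeits the margin $p-c$, and each expired unit forfeits the cost $c$. When no statistical model of demand is available, a strategy can be judged by its *regret*: the amount by which its gain over $N$ periods falls short of that of the best rule in a given family.

Levina, Levin, McGill, Nediak and Vovk [10] study a product that lasts one period. Their rules are $K$-Lipschitz in a parameter from a hyperrectangle $X_1\times\dots\times X_d$ of diameter $R$ and include the zero rule. Using the Weak Aggregating Algorithm of [9], they bound the regret, for all $N$ and fully observed demands, by
$$\left(K^2R^2p^2+KRp+\tfrac d2\ln N\right)\sqrt N. \tag{1}$$

The logarithm in (1) can be removed by chaining [3, 14, 2, 1]. For this problem chaining gives $O(pK\sum_i|X_i|\sqrt N)$, and hence $O(pKR\sqrt{dN})$. These are the best earlier bounds that we know. Other work on the one-period problem treats switching benchmarks [16] and learning from sales alone, with independent [8] or arbitrary [11] demands.

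Less is known when stock is carried over. For a fixed shelf life, [15] learns the best base-stock level under independent, identically distributed demands. In [7] independence is dropped, but carried stock only constrains the next decision and does not enter the loss. Finitely many experts with a non-perishable buffer are considered in [6].

Carry-over is an obstacle to chaining. Two rules whose orders differ very little can, after many periods, hold very different stocks. The gain of a single period is then no longer uniformly Lipschitz in the parameter. We overcome this by comparing gains over cycles of Newsvendor's own inventory process.

Our contributions are as follows.

1. Under the assumptions of [10], we replace (1) by $O(K\sum_i|X_i|\sqrt{c(p-c)N})$. This improves on the chaining bound by an unbounded factor as $c/p$ tends to $0$ or $1$. For fixed $c/p$ the two have the same order.
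2. We extend the theorem of [10] to any shelf life $m\ge2$, with rules that prescribe order quantities. With the sides in decreasing order, the minimax regret for large $N$ has order
$$K\Big(c(p-c)\,mNR\sum_{i=1}^d\sqrt{|X_i|^2+\dots+|X_d|^2}\Big)^{1/2}.$$
Already for $m=2$ this can exceed the one-period rate by a power of $d$.
3. For every $m$, hyperrectangle, cost ratio and horizon, we prove upper and lower bounds that match up to absolute constants. The upper bound needs neither the horizon nor the lost sales. The lower bound, which is for the worst family of rules, holds even when both are known.

Section 2 analyses a general aggregating algorithm on a tree. Section 3 applies it to the inventory problem and proves the main result.

## 2. The General Nested Aggregating Algorithm

The algorithm places an exponential-weights rule at each node of a tree. Such trees go back to [3]. The form used here is the nested one of [12], and learning rates inversely proportional to the scale appear in [5]. What we need is a bound of small-loss type (see [4, Chapter 2]) whose constant does not grow with the depth.

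Fix $B>0$ and let $\delta_k:=2^{-k}B$. The experts are the leaves of a finite rooted tree, all at depth $H\ge0$. A node $v$ of depth $k<H$ has a set $C(v)$ of at most $e^{h_k}$ children. A function $f$ on the leaves is *$\Lambda$-regular* if $|f(v)-f(v')|\le\Lambda\delta_k$ whenever $v$ and $v'$ have a common ancestor of depth $k$.

Let $\eta_0,\dots,\eta_{H-1}>0$ be learning rates, and let $L$ assign a cumulative loss to each leaf. Put $F_v(L):=L(v)$ at a leaf. At a node of depth $k<H$ put
$$F_v(L):=-\frac1{\eta_k}\ln\Big(\frac1{|C(v)|}\sum_{u\in C(v)}e^{-\eta_kF_u(L)}\Big),\qquad q_L(u\mid v):=\frac{e^{-\eta_kF_u(L)}}{\sum_{u'\in C(v)}e^{-\eta_kF_{u'}(L)}}.$$
Descending from the root with transition probabilities $q_L$ gives a random leaf, and $\mathbf E_L$ denotes expectation over it.

Write $F$ for $F_{\rm root}$. It is nondecreasing in $L$, and $F(0)=0$. Keeping one term of each sum shows that, for every leaf $v$,
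$$F(L)\le L(v)+\sum_{k<H}h_k/\eta_k. \tag{2}$$

**Lemma 1.** *Let $\lambda\ge0$ be $\Lambda$-regular and let $f$ be $1$-regular. Then*
$$F(L+\lambda)-F(L)\ge\mathbf E_L\lambda-\frac12\sum_{k<H}\eta_k\,\mathbf E_L\big[\min\{\lambda,\Lambda\delta_k\}^2\big], \tag{3}$$
$$|\mathbf E_{L+\lambda}f-\mathbf E_Lf|\le\Lambda\sum_{k<H}\eta_k\delta_k^2. \tag{4}$$

*Proof.* Let $\Delta_v:=F_v(L+\lambda)-F_v(L)$, and let $\underline\lambda_v$ be the minimum of $\lambda$ over the leaves below $v$. At depth $k<H$,
$$e^{-\eta_k\Delta_v}=\sum_uq_L(u\mid v)e^{-\eta_k\Delta_u}.$$
Induction from the leaves and Jensen's inequality give $\underline\lambda_v\le\Delta_v\le\mathbf E_L[\lambda\mid v]$.

Subtract $\underline\lambda_v$ in the exponents. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and $\ln t\le t-1$, we obtain
$$\Delta_v\ge\sum_uq_L(u\mid v)\Big(\Delta_u-\frac{\eta_k}2(\Delta_u-\underline\lambda_v)^2\Big).$$
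Below $v$ we have $0\le\lambda-\underline\lambda_v\le\min\{\lambda,\Lambda\delta_k\}$. Hence
$$(\Delta_u-\underline\lambda_v)^2\le\mathbf E_L\big[\min\{\lambda,\Lambda\delta_k\}^2\mid u\big].$$
Averaging over $v$ and summing over $k$ proves (3).

For (4), note that
$$q_{L+\lambda}(u\mid v)=q_L(u\mid v)e^{-\eta_k(\Delta_u-\Delta_v)}\ge q_L(u\mid v)(1-\eta_k\Lambda\delta_k).$$
The two transition laws at $v$ are therefore within $\eta_k\Lambda\delta_k$ in total variation. Replace $q_L$ by $q_{L+\lambda}$ one level at a time. Since $f$ varies by at most $\delta_k$ below a node of depth $k$, the replacement at level $k$ changes its expectation by at most $\eta_k\Lambda\delta_k^2$. □

**Corollary 1.** *In Lemma 1 let $\eta_k=\eta/\delta_k$, and put $\alpha:=8\eta\Lambda$. Then*
$$F(L+\lambda)-F(L)\ge\frac{\mathbf E_L\lambda}{1+\alpha},\qquad|\mathbf E_{L+\lambda}f-\mathbf E_Lf|\le\frac{2B\alpha}{1+\alpha}.$$

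*Proof.* For $z\ge0$, splitting the sum at $\Lambda\delta_k=z$ into two geometric series gives
$$\sum_k\frac{\min\{z,\Lambda\delta_k\}^2}{\delta_k}\le4\Lambda z.$$
By monotonicity of $F$ and (3), for every $t\in[0,1]$,
$$F(L+\lambda)-F(L)\ge F(L+t\lambda)-F(L)\ge t(1-\alpha t/4)\,\mathbf E_L\lambda.$$
Take $t=1$ if $\alpha\le2$ and $t=2/\alpha$ otherwise. In both cases the coefficient is at least $1/(1+\alpha)$.

Since $f$ varies by at most $B$, (4) bounds the change in its expectation by $B\min\{1,\alpha/4\}\le2B\alpha/(1+\alpha)$. □

## 3. The Nested Aggregating Algorithm for the Newsvendor Problem

Let $0<c<p$ and $\mu:=\min\{c,p-c\}$, so that
$$c(p-c)\le\mu p\le2c(p-c).$$
The batch ordered in period $n$ arrives at once and can be sold in periods $n,\dots,n+m-1$. The shelf is initially empty.

Expert $\theta\in\Xi=X_1\times\dots\times X_d$ orders $\gamma_n^\theta\ge0$ in period $n$. The assumptions are those of [10]:

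1. The $X_i$ are closed intervals, numbered so that $\infty>|X_1|\ge\dots\ge|X_d|>0$, and $\Xi$ has diameter $R$.
2. For some $K>0$, $|\gamma_n^\theta-\gamma_n^{\theta'}|\le K\|\theta-\theta'\|$ for all $n,\theta,\theta'$, where the norm is Euclidean.
3. For some $\theta^0\in\Xi$, $\gamma_n^{\theta^0}=0$ for all $n$.

Every expert's order therefore lies in $[0,B]$, where from now on $B:=KR$.

**Newsvending protocol with shelf life $m$**

FOR $n=1,2,\dots$:

&emsp;Pool announces the function $\theta\mapsto\gamma_n^\theta$

&emsp;Newsvendor orders $y_n\in[0,B]$

&emsp;Nature chooses $D_n\in[0,\infty]$

&emsp;Newsvendor sells $\min\{D_n,\text{stock}\}$, oldest units first, and observes this amount

&emsp;What remains of batch $n-m+1$ expires

END FOR

Newsvendor's gain $G_N$ is $p$ times the sales minus $c$ times the orders in periods $1,\dots,N$. The gain $G_N^{(\theta)}$ of an expert is defined in the same way, with a separate shelf and the same demands. For $m=1$ these are the gains of [10].

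We divide Newsvendor's history into cycles. Cycles ending in stockouts are used in [15]; ours may also end in an expiry. Period $t$ is a *stockout* if the shelf is empty after its sales, and an *expiry* if a positive amount expires in it.

Let $t_1<t_2<\dots$ be the periods of these two kinds, and set $t_0=k_0=0$. Define
$$(k_j,\sigma_j,\pi_j):=\begin{cases}(t_j,\ +1,\ p-c)&\text{for a stockout},\\ (t_j-m+1,\ -1,\ c)&\text{for an expiry}.\end{cases}$$
At the end of period $t_j$ the batches up to $k_j$ are gone and all later batches are untouched. It follows that $k_j>k_{j-1}$. Cycle $j$ consists of the batches $I_j:=(k_{j-1},k_j]$ and the selling periods $J_j:=(t_{j-1},t_j]$. Newsvendor's sales during $J_j$ are exactly the sales from the batches $I_j$.

To evaluate gains at time $N$ we keep the cycles with $t_j\le N$. If their batches do not cover $1,\dots,N$, we add a *final cycle* of expiry type with $k_j=t_j=N$. Put $M:=2mB$.

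**Lemma 2.** *For any orders of Newsvendor and any $\theta$,*
$$G_N^{(\theta)}-G_N\le\sum_j\pi_j\min\Big\{\sigma_j\sum_{n\in I_j}(\gamma_n^\theta-y_n),\ M\Big\}.$$
*This remains true if the expert assigns unexpired units to demand in any other feasible way.*

*Proof.* Suppose the expert sells a unit of batch $n$ in period $t\le N$, where $n\in I_j$ and cycle $j$ has expiry type. Then $t\le t_j$, so $t\in J_i$ for some $i\le j$. Cycle $i$ also has expiry type, since otherwise $i<j$ and $t\le t_i=k_i<n$.

Let $S_j$ denote the expert's sales from the batches $I_j$ for a stockout cycle, and the expert's sales during $J_j$ for an expiry cycle. We have just shown that the expert's total sales are at most $\sum_jS_j$. Let $S_j'$ be Newsvendor's sales in cycle $j$, and put $x:=\sum_{I_j}(\gamma_n^\theta-y_n)$. It suffices to bound $p(S_j-S_j')-cx$ for each $j$.

*Stockout cycle.* Here $S_j'=\sum_{I_j}y_n$, so $S_j-S_j'\le x$. Apart from the first $m-1$ and the last $m$, the batches in $I_j$ can be sold only during $J_j\setminus\{t_j\}$. In those periods Newsvendor meets all demand, so also $S_j-S_j'\le M$. Thus
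$$p(S_j-S_j')-cx\le p\min\{x,M\}-cx\le(p-c)\min\{x,M\}.$$

*Expiry cycle.* Newsvendor meets all demand during $J_j$, so $S_j\le S_j'$. Counting the batches available during $J_j$ gives
$$S_j\le\sum_{I_j}\gamma_n^\theta+(m-1)B+(t_j-k_j)B.$$
Newsvendor leaves at most $B$ units of $I_j$ unsold. In the final cycle this amount is at most $mB$, but there $t_j=k_j$. In either case $S_j-S_j'\le x+M$, and
$$p(S_j-S_j')-cx\le c\min\{0,x+M\}-cx=c\min\{-x,M\}.\qquad\square$$

### 3.1. Explicit algorithm

Define
$$\rho_i:=K\Big(\sum_{l\ge i}|X_l|^2\Big)^{1/2},\qquad A_k:=\{i:\delta_{k+1}<\rho_i\le\delta_k\},\qquad n_k:=|A_k|.$$
Thus $\rho_1=B$, $\rho_{d+1}=0$, $n_0\ge1$ and $\sum_kn_k=d$.

*The tree.* The nodes of depth $k$ are the cells of a partition of $\Xi$ into sets of diameter at most $\delta_k/K$. The root is $\Xi$.

To split a cell of depth $k$, project it on the first $r:=n_0+\dots+n_{k+1}$ coordinates. The projection lies in a ball of radius $\delta_k/K$. By the usual volume argument it is covered by at most $17^r$ balls of radius $\delta_k/(8K)$. Partition the cell accordingly. Since $\rho_{r+1}\le\delta_k/4$, each piece has diameter at most $\delta_{k+1}/K$. We may therefore take
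$$h_k:=3(n_0+\dots+n_{k+1})=3\,|\{i:\rho_i>\delta_k/4\}|. \tag{5}$$

Let $\sigma:=+1$ if $c\le p/2$, and $\sigma:=-1$ otherwise. A leaf $v$ recommends $\gamma_n(v):=\sup_{\theta\in v}\gamma_n^\theta$ if $\sigma=+1$, and the infimum if $\sigma=-1$. The function $\gamma_n$ is $1$-regular.

*The orders.* Newsvendor moves the aggregated advice by a margin $s\ge0$ in the direction in which errors are cheaper. Any part of the margin that does not fit into $[0,B]$ is carried forward as a debt $e_n$.

Start with $L_0=0$ and $e_0=0$. If exactly $i$ cycles have ended before period $n$, set
$$\hat\gamma_n:=\mathbf E_{L_i}\gamma_n,\qquad y_n:=\Pi\big(\hat\gamma_n+\sigma(s+e_{n-1})\big),\qquad e_n:=e_{n-1}+s-\sigma(y_n-\hat\gamma_n),$$
where $\Pi$ is projection on $[0,B]$. Then $\sigma(y_n-\hat\gamma_n)\ge0$ and $e_n\ge0$. If $e_n>0$, then $y_n=B$ when $\sigma=+1$ and $y_n=0$ when $\sigma=-1$.

*The update.* Call cycle $j$ *costly* if $\sigma_j=\sigma$, and *cheap* otherwise. A cheap cycle has $\pi_j=\mu$.

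For a cheap cycle let $I_j':=I_j$. For a costly cycle let $I_j'$ be the initial segment of $I_j$ ending at its last period with $e_n=0$, or the empty set if there is no such period. At the end of period $t_j$ set
$$x_j(v):=\sigma_j\sum_{n\in I_j'}(\gamma_n(v)-y_n),\qquad\lambda_j:=\pi_j(M-x_j)^+,\qquad L_j:=L_{j-1}+\lambda_j.$$
With $T_j:=|I_j'|$, the loss $\lambda_j$ is nonnegative and $\pi_jT_j$-regular. Everything here can be computed from the advice and Newsvendor's own sales.

**Proposition 1.** *Suppose that either*

*(a) $m=1$ and $s=\frac p2\sum_{k<H}\eta_k\delta_k^2$, or*

*(b) $\eta_k=\eta/\delta_k$ and $s=16\eta pM$.*

*Then, for all $N$, all demands, all $\theta$ and any feasible way of issuing the expert's stock,*
$$G_N^{(\theta)}-G_N\le\sum_{k<H}\frac{h_k}{\eta_k}+\mu N(2s+\delta_H). \tag{6}$$

*Proof.* For the analysis, perform the update for the final cycle as well. Let $v$ be the leaf containing $\theta$, so that $0\le\sigma(\gamma_n(v)-\gamma_n^\theta)\le\delta_H$.

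In a costly cycle, every $n\in I_j\setminus I_j'$ has $e_n>0$ and hence $\sigma(\gamma_n^\theta-y_n)\le0$. The signed sum in Lemma 2 is therefore at most $x_j(v)$. In a cheap cycle it is at most $x_j(v)+\delta_HT_j$. Since $\pi_j\min\{x_j,M\}=\pi_jM-\lambda_j$, Lemma 2 and (2) give
$$G_N^{(\theta)}-G_N\le\mu N\delta_H+\sum_{k<H}\frac{h_k}{\eta_k}+\sum_jZ_j,\qquad Z_j:=\pi_jM-F(L_j)+F(L_{j-1}).$$
It remains to show that $\sum_jZ_j\le2\mu sN$.

Define
$$\omega_j:=\sigma_j\sum_{n\in I_j'}(\hat\gamma_n-y_n),\qquad\zeta_j:=\sum_{n\in I_j}|\mathbf E_{L_{j-1}}\gamma_n-\hat\gamma_n|.$$
Then
$$\mathbf E_{L_{j-1}}\lambda_j\ge\pi_j(M-\omega_j-\zeta_j). \tag{7}$$
In a costly cycle, $I_j'$ is empty or ends with zero debt, so $\omega_j\le-sT_j$. In cheap cycles the $\omega_j$ are nonnegative, and their total is at most $\sum_{n\le N}\sigma(y_n-\hat\gamma_n)=sN-e_N$. Consequently
$$\sum_j\pi_j(sT_j+\omega_j)^+\le2\mu sN. \tag{8}$$

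In case (a) every period is a cycle, so $T_j\le1$ and $\zeta_j=0$. By (3) and (7),
$$Z_j\le\pi_j\omega_j+\tfrac12\pi_j^2T_j^2\sum_{k<H}\eta_k\delta_k^2\le\pi_j(\omega_j+sT_j),$$
and (8) completes the proof.

In case (b) put $\alpha_j:=8\eta\pi_jT_j$. Corollary 1 and (7) give
$$Z_j\le\pi_j\frac{\alpha_jM+\omega_j}{1+\alpha_j}+p\zeta_j.$$
We bound the $\zeta_j$ by the drift of the weights, as is usual with delayed feedback [13]. For $n\in I_j$, the updates contained in $L_{j-1}$ but unavailable in period $n$ are those of the cycles $l$ with $k_l<n\le t_l$. Each $l$ satisfies this for at most $m-1$ values of $n$. By Corollary 1,
$$\sum_j\zeta_j\le M\sum_l\frac{\alpha_l}{1+\alpha_l}.$$
Finally, $2p\alpha_jM=\pi_jsT_j$, so
$$\sum_jZ_j\le\sum_j\frac{\pi_j(sT_j+\omega_j)}{1+\alpha_j}\le2\mu sN$$
by (8). □

### 3.2. Main Result

Let $\varepsilon_N$ be the smallest $\varepsilon>0$ such that
$$\mu N\varepsilon^2\ge pmB\sum_{i:\,\rho_i>\varepsilon}\rho_i. \tag{9}$$
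It exists and is at most $B$, because the right side is nonincreasing, right-continuous, positive near $0$ and zero at $B$. Define
$$\Psi(N):=\begin{cases}\displaystyle\sum_{k\ge0}\delta_k\min\big\{\mu N,\sqrt{\mu pNn_k}\big\}&\text{if }m=1,\\[3mm]\mu N\varepsilon_N&\text{if }m\ge2.\end{cases}$$
Closed forms are given in Corollary 2.

**Theorem 1.** *Fix $0<c<p$, $m\ge1$, $K>0$ and a hyperrectangle $\Xi$ as in assumption 1.*

*(i) Newsvendor has a deterministic strategy, using only these parameters, the advice and past sales, such that for every Pool satisfying assumptions 1–3, every demand sequence and all $N=1,2,\dots$,*
$$G_N\ge\sup_{\theta\in\Xi}G_N^{(\theta)}-300\,\Psi(N).$$

*(ii) For every $N$ there is a Pool satisfying assumptions 1–3 against which every strategy has expected regret at least $\Psi(N)/2000$ on some demand sequence. This includes randomized strategies that know $N$ and the Pool in advance and observe all past demands.*

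*Proof of (i).* We first tune the algorithm to a given $N$. The right side of (6) increases with time, so the resulting bound also holds at all earlier times.

Let $m=1$ and take $\eta_k=\sqrt{h_k/(\mu pN)}/\delta_k$. In case (a), the bound (6) becomes
$$2\sqrt{\mu pN}\sum_{k<H}\delta_k\sqrt{h_k}+\mu N\delta_H.$$
Let $k^*$ be the first index with $n_{k^*}>\mu N/p$, and take $H=\max\{k^*-1,0\}$. By (5),
$$\sum_{k<H}\delta_k\sqrt{h_k}\le\sqrt3\sum_{l<k^*}\sqrt{n_l}\sum_{k\ge l-1}\delta_k\le4\sqrt3\sum_{l<k^*}\delta_l\sqrt{n_l}.$$
Also $\delta_H\le2\delta_{k^*}$. Since $8\sqrt3<14$, the regret is at most $14\Psi(N)$. If there is no such $k^*$, the same bound follows by taking $H$ large enough.

Let $m\ge2$. Use case (b) with $s=20\varepsilon_N$ and the least $H$ for which $\delta_H\le4\varepsilon_N$. An index $i$ counted in $h_k$, $k<H$, has $4\varepsilon_N<\delta_k<4\rho_i$. Hence
$$\sum_{k<H}\delta_kh_k\le24\sum_{\rho_i>\varepsilon_N}\rho_i.$$
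By (6) and (9), the regret is at most
$$\frac{32pmB}{20\varepsilon_N}\cdot24\sum_{\rho_i>\varepsilon_N}\rho_i+44\mu N\varepsilon_N\le83\Psi(N).$$

We remove the dependence on $N$ by the doubling trick [4]. The ratio $\Psi(N)/\sqrt N$ is nondecreasing. This is clear for $m=1$. For $m\ge2$ and $N'\le N$, it holds because $\varepsilon_N\sqrt{N/N'}$ satisfies (9) for the horizon $N'$.

Put $N_0:=\lfloor pm/\mu\rfloor$. Up to period $N_0$, order $B$ if $\sigma=+1$ and $0$ otherwise. By Lemma 2, the regret at time $N\le N_0$ is at most $\mu BN$. This is at most $\Psi(N)$: for $m=1$ use the term $k=0$, and for $m\ge2$ note that $\varepsilon_N=B$. In particular,
$$\Psi(N_0)\ge\mu BN_0\ge p(m-1)B.$$

In the epoch $(N_i,2N_i]$, where $N_i:=2^iN_0$, run the algorithm tuned to length $N_i$ on a fictitious shelf that starts empty, and place its orders. If the batches on a shelf have sizes $z_l$, then after a demand $D$ batch $n$ retains
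$$\Big(z_n-\big(D-\textstyle\sum_{l<n}z_l\big)^+\Big)^+,$$
which is nondecreasing in every $z_l$. By induction, the real shelf holds at least as much of each batch as the fictitious one. The fictitious sales thus equal the minimum of the real sales and the fictitious stock. They are observable, and they do not exceed the real sales.

An expert carries at most $(m-1)B$ units past period $N_i$, and these earn at most $p(m-1)B\le\Psi(N_i)$. All other sales of the expert form feasible sales plans within single epochs. For $N>N_0$ the regret is therefore at most
$$\Psi(N_0)+84\sum_{i:\,N_i<N}\Psi(N_i)\le\Big(1+\frac{84}{1-2^{-1/2}}\Big)\Psi(N)\le300\Psi(N).\qquad\square$$

The lower bound follows the usual plan of choosing random outcomes that Newsvendor cannot exploit [4]. It needs well-separated experts at several scales, which the Gilbert–Varshamov argument supplies.

**Lemma 3.** *Let $\mathcal K$ be a set of indices $k$ of the same parity, each with $n_k\ge1$. There are integers $b_k\ge n_k/12$ and vertices $\theta(\beta)$ of $\Xi$, indexed by $\beta=(\beta_k)_{k\in\mathcal K}$ with $\beta_k\in\{0,1\}^{b_k}$, such that $K\|\theta(\beta)-\theta(\beta')\|\ge\delta_k/5$ whenever $\beta_k\ne\beta_k'$.*

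*Proof.* Fix $k$ with $n_k\ge1$. Put $U:=3\delta_k^2/16$ and, for $i\in A_k\cup A_{k+1}$, put $w_i:=\min\{K^2|X_i|^2,U/n_k\}$. We claim that
$$W:=\sum_iw_i\ge U. \tag{10}$$
Let $i^*$ be the last index of $A_k$. If $K^2|X_{i^*}|^2\ge U/n_k$, the indices in $A_k$ contribute $U$. Otherwise the indices from $i^*$ onward contribute at least $\rho_{i^*}^2-\delta_{k+2}^2\ge U$.

Consider the vertices of $\prod_{i\in A_k\cup A_{k+1}}X_i$ with the Hamming distance weighted by the $w_i$. By Hoeffding's inequality, the fraction of vertices within distance $W/4$ of a given one is at most
$$\exp\Big(-\frac{W^2}{8\sum_iw_i^2}\Big)\le e^{-n_k/8}.$$
Greedy selection gives at least $e^{n_k/8}$ vertices, and thus at least two, whose Euclidean distances exceed $\sqrt U/(2K)>\delta_k/(5K)$. Keep $2^{b_k}$ of them, where
$$b_k:=\max\{1,\lfloor n_k/(8\ln2)\rfloor\}\ge n_k/12.$$
The coordinate sets for different $k\in\mathcal K$ are disjoint, so these choices can be combined. Fix all remaining coordinates at endpoints. □

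*Proof of Theorem 1(ii).* Let $\theta^0$ be the centre of $\Xi$, which is at distance $R/2$ from each vertex. In each period we prescribe the order $0$ at $\theta^0$ and orders in $[0,B/2]$ at the points $\theta(\beta)$. The orders at $\theta(\beta)$ and $\theta(\beta')$ will differ by at most $\delta_k/5$, where $k$ is the first index with $\beta_k\ne\beta_k'$.

Such a prescription is $K$-Lipschitz. McShane's formula $\gamma_n^\theta:=\min_{\theta'}(\gamma_n^{\theta'}+K\|\theta-\theta'\|)$, with $\theta'$ ranging over the prescribed points, extends it to a Pool satisfying assumptions 1–3.

It suffices to bound the expected regret under random demands. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $c/p$. Their variance $\kappa$ satisfies $\mu/(2p)\le\kappa\le\min\{\mu/p,1/4\}$. For $Y:=\sum_{i\le r}(\xi_i-c/p)$ we have $\mathbf EY^2=r\kappa$ and $\mathbf EY^4\le3(r\kappa)^2+r\kappa$. Hölder's inequality gives
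$$\mathbf EY^+=\tfrac12\mathbf E|Y|\ge\frac{(\mathbf EY^2)^{3/2}}{2(\mathbf EY^4)^{1/2}}\ge\tfrac14\min\{r\kappa,\sqrt{r\kappa}\}. \tag{11}$$

*Case $m=1$.* Choose the parity class $\mathcal K$ that carries at least half of the sum defining $\Psi(N)$. Let $D_n=B\xi_n$. An order $y$ then gains $y(p\xi_n-c)$, so Newsvendor's expected gain is zero.

For each $k\in\mathcal K$, divide the $N$ periods into $g=\min\{b_k,N\}$ groups of at least $N/(2g)$ periods. Assign a different bit of $\beta_k$ to each group. In period $n$, expert $\theta(\beta)$ orders the sum over $k\in\mathcal K$ of $\delta_k/8$ times the bit of $\beta_k$ assigned to $n$. This is admissible, because $\sum_{l\in\mathcal K,\,l\ge k}\delta_l/8\le\delta_k/6$.

The bits can be optimized separately. By (11), the expected regret is at least
$$\sum_{k\in\mathcal K}\frac{p\delta_k}{32}\min\Big\{\frac{N\kappa}2,\sqrt{\frac{b_kN\kappa}2}\Big\}\ge\sum_{k\in\mathcal K}\frac{\delta_k}{224}\min\big\{\mu N,\sqrt{\mu pNn_k}\big\}\ge\frac{\Psi(N)}{448}.$$

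*Case $m\ge2$.* Let $\varepsilon:=0.96\,\varepsilon_N$. Since (9) fails at $\varepsilon$, there is a parity class $\mathcal K$ of indices with $\delta_k>\varepsilon$ and $n_k\ge1$ such that
$$2pmB\sum_{k\in\mathcal K}n_k\delta_k\ge\mu N\varepsilon^2. \tag{12}$$

The game consists of rounds, each devoted to one bit $z$ of some $\beta_k$. A round has $\tau_k:=(m-1)2^{k+1}$ *active* periods followed by $m-1$ idle ones, so its length is at most $3\tau_k/2$. In active periods expert $\theta(\beta)$ orders $B/4+z\delta_k/8$ and the demand is $B/4$. In the last active period the demand is raised by $mB\xi$, with a fresh variable $\xi$. In idle periods, and after the last round, the demands and the experts' orders are zero.

The expert starts each round with an empty shelf and builds up a surplus of at most $\tau_k\delta_k/8=(m-1)B/4$. This surplus lies in the latest $m-1$ batches, so nothing expires during the active periods. The expert's gain in the round is
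$$(p-c)\frac{B\tau_k}4+z\,\frac{\tau_k\delta_k}8\,(p\xi-c).$$

Let $u$ be Newsvendor's stock in excess of $B/4$ in the last active period, before sales. It is independent of $\xi$. These $u$ units are sold at once if $\xi=1$ and are never sold if $\xi=0$, so their expected net gain is zero. All other sales are at most $B/4$ per active period. Newsvendor's expected total gain is therefore at most $(p-c)B/4$ times the number of active periods.

Schedule $r_k:=\lfloor\delta_k^2/(\kappa\varepsilon^2)\rfloor$ rounds for each bit of $\beta_k$, in any order. Stop before the first round that would end after period $N$. If a bit receives $r\le r_k$ rounds, then by (11) its best value contributes an expected regret of at least
$$\frac{p\tau_k\delta_k}{32}\min\{r\kappa,\sqrt{r\kappa}\}\ge\frac{p\tau_k\delta_k}{32}\cdot\frac{r\kappa\varepsilon}{\delta_k}\ge\frac{\mu\varepsilon}{64}\,r\tau_k.$$
The expected regret is thus at least $\mu\varepsilon/64$ per active period played. There are three possibilities.

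- The whole schedule is played. Since $r_k\ge\frac45\delta_k^2/(\kappa\varepsilon^2)$ and $\tau_k\delta_k\ge mB$, (12) shows that the number of active periods is
$$\sum_{k\in\mathcal K}b_kr_k\tau_k\ge\frac{mB}{15\kappa\varepsilon^2}\sum_{k\in\mathcal K}n_k\delta_k\ge\frac N{30}.$$
- The schedule is stopped after at least $N/2$ periods. Then at least $N/3$ periods are active.
- The schedule is stopped earlier. Then some $k\in\mathcal K$ has $\tau_k>N/3$. Play instead a single round for this $k$, shortened to $\lceil N/3\rceil$ active periods, with all remaining periods idle. Its expected regret is at least $p\kappa\delta_kN/24\ge\mu\varepsilon N/48$.

In every case the expected regret is at least $\mu\varepsilon N/1920=\Psi(N)/2000$. □

**Corollary 2.** *The rate in Theorem 1 has the following forms.*

*(a) Always $\Psi(N)\le2KR\sqrt{c(p-c)mdN}$. If $\Xi$ is a cube and $N\ge pmd/\mu$, then $\Psi(N)\ge\frac12KR\sqrt{c(p-c)mdN}$.*

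*(b) If $m=1$, then $\Psi(N)\le5K\sum_i|X_i|\sqrt{\mu pN}$. For $N\ge pd/\mu$, also $\Psi(N)\ge K\sum_i|X_i|\sqrt{\mu pN}$.*

*(c) If $m\ge2$, then $\Psi(N)\le\sqrt{\mu pmBN\sum_i\rho_i}$, with equality when $\mu N\rho_d^2\ge pmB\sum_i\rho_i$.*

*Proof.* Part (c) follows directly from (9).

For (b), the Cauchy–Schwarz inequality gives $K\sum_{A_k}|X_i|\le\delta_k\sqrt{n_k}$. Conversely, (10) and $w_i\le U/n_k$ give, when $n_k\ge1$,
$$K\sum_{A_k\cup A_{k+1}}|X_i|\ge\sum_i\sqrt{w_i}\ge\sqrt{Un_k}=\frac{\sqrt3}4\,\delta_k\sqrt{n_k}.$$
Sum both inequalities over $k$. For $N\ge pd/\mu$, each minimum in the definition of $\Psi$ equals its second term.

The upper bound in (a) follows from $\sum_k\delta_k\sqrt{n_k}\le B\sqrt{4d/3}$ when $m=1$, and from (c) with $\rho_i\le B$ otherwise. For a cube, $n_0\ge3d/4$. This gives the lower bound at once for $m=1$. For $m\ge2$, it shows that either $\varepsilon_N\ge B/2$ or $\mu N\varepsilon_N^2\ge\frac38pmdB^2$, and each alternative suffices. □

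By the inequality of arithmetic and geometric means, (1) is at least $pKR\sqrt{2dN\ln N}$. For $m=1$, Theorem 1 thus improves it by a factor of order at least $\sqrt{p^2\ln N/(c(p-c))}$. Part (ii) shows that only a constant factor remains to be gained under the same assumptions. We have not optimized the constants, and (1) may be numerically smaller at moderate horizons.

To illustrate the effect of shelf life, take $|X_i|=1/i$ and $d\ge2$. Then $R$ has order $1$ and $\sum_i\rho_i$ has order $K\sqrt d$. For large $N$, the minimax regret divided by $K\sqrt{c(p-c)N}$ has order $\ln d$ when $m=1$, but order $d^{1/4}$ when $m=2$. One extra period of life lets Nature accumulate small differences between rules into large differences in stock.

The strategy must know $K$, and its tree can be exponentially large in $d$, so we make no claim of computational efficiency. For $m\ge2$ the theorem concerns rules whose order quantities are Lipschitz in $\theta$. It does not treat holding costs or general order-up-to rules.
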